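# A Projection Proof of the Equivalence Between Likelihood and Regression Estimators Using Propensity Scores

Claude

*Autonomous unpublished manuscript*

Weighting by a fitted propensity score is a standard way to adjust for measured covariates. Tan (2006) derived a weighting estimator from a constrained nonparametric likelihood. His main theorem states that, under a correct propensity score model, this estimator agrees to first order with a regression estimator and with the optimal control-variate average. We give a short, self-contained proof. Earlier arguments expand a Lagrange multiplier and then expand the estimator in that multiplier. We replace both expansions by one exact identity: the least squares weights are the projection of a vector of ones, and the likelihood weights are the projection of the same vector plus a small nonnegative vector. The proof requires no additional assumptions and only a first moment of the outcome. It also shows that the likelihood estimator exists with probability tending to 1 and lies within $O_p(n^{-1})$ of the regression estimator.

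KEY WORDS: Causal inference; Control variate; Empirical likelihood; Orthogonal projection; Propensity score.

## 1. INTRODUCTION

Treated and untreated subjects in an observational study usually differ in their covariates, and inverse probability weighting removes these differences only on average. Tan (2006) proposed estimating the distributions in the two treatment arms by maximum likelihood, subject to exact balance of finitely many functions of the covariates. The central result of that article, its theorem 4, identifies the resulting estimator to first order with a regression estimator and gives their common expansion. The efficiency properties of both estimators rest on this result.

Two routes to such a result are known to us. Tan's proof passes to a dual problem and obtains the consistency and expansion of its solution, a Lagrange multiplier, from the theory of convex M-estimation (Niemiro 1992). It then expands the estimator in the multiplier. Tan (2010) and Shu and Tan (2018) use similar expansions. The more elementary route comes from empirical likelihood (Owen 1990, 2001; Qin and Lawless 1994), where the multiplier is first bounded by a direct inequality and the same two expansions follow. Hjort, McKeague, and Van Keilegom (2009) and Peng and Schick (2013) developed that approach for estimated constraints, and Qin, Zhang, and Leung (2009) applied empirical likelihood to missing data. A recent equivalence theorem of Lou et al. (2026) for randomized experiments also proceeds by linearizing multipliers.

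In this article we compare the two sets of weights directly. If $u_i$ is the rescaled likelihood weight of unit $i$, then the vectors $(u_i)$ and $(u_i^{-1}-1)$ lie in complementary orthogonal subspaces. Each is therefore a projection of their sum. The entries of that sum exceed 1 by $u_i+u_i^{-1}-2\ge 0$, and a weighted total of these excesses can be calculated exactly.

Several ingredients have precedents. Projections of the vector of ones are familiar from interior-point methods (Roos and Vial 1992). In that field Permenter (2020) bounds a divergence of the form $\sum_i(u_i+u_i^{-1}-2)$ in terms of a Newton direction, and the second identity in (3) below is a close relative of his bound. Deville and Särndal (1992) obtained an $O_p(n^{-1})$ difference between calibration and regression estimators in survey sampling. To handle the fitted propensity score, we use the classical argument of orthogonality to the score (Pierce 1982; Randles 1982; Robins, Rotnitzky, and Zhao 1994). Our contribution is the exact representation (4) of the likelihood estimator and the proof that it yields. None of the works just cited is needed to check that proof.

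Section 2 defines the estimators, Section 3 states and discusses the results, and Section 4 summarizes them. The Appendix contains the proofs.

## 2. CAUSAL MODEL AND ESTIMATORS

*Data.* Let $(X_i,Y_i,T_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,T)$. Here $X$ is a vector of covariates, $T\in\{0,1\}$ is the treatment, and $Y=Y_T$ is the observed one of two potential outcomes. Fix $t\in\{0,1\}$ and let $D=1\{T=t\}$. The target is $E[E(Y\mid T=t,X)]$, which equals $E(Y_t)$ under no confounding. We write $\tilde E$ for the average over the sample, and $A_n\simeq A_n'$ when $A_n-A_n'=o_p(n^{-1/2})$.

*Propensity Score and Control Variates.* Let $\pi=\pi(X;\gamma)$ be a parametric model for $P(T=1\mid X)$, with estimate $\hat\gamma$ and true value $\gamma^*$. On functions of $\gamma$, a hat or a star indicates evaluation at $\hat\gamma$ or $\gamma^*$. The functions to be balanced are

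$$h=h(X;\gamma)=\bigl(\pi,\ 1-\pi,\ h_1,\ldots,h_m,\ \partial\pi/\partial\gamma^\top\bigr)^\top,$$

where the $h_j(X;\gamma)$ are chosen by the analyst. Let $p=T\pi+(1-T)(1-\pi)$ be the probability of the treatment received, and put

$$\eta=\frac{DY}{p},\qquad \xi=\frac{(2D-1)h}{p},\qquad \zeta=\frac{Dh}{\pi(1-\pi)}.$$

These are the variables $\eta_t,\xi_t,\zeta_t$ of Tan (2006, sec. 3.2). Up to a fixed sign, the last block of $\xi$ is the score

$$s=\frac{\partial\log p}{\partial\gamma}=\frac{2T-1}{p}\,\frac{\partial\pi}{\partial\gamma}.$$

*Likelihood Estimator.* Consider probability distributions $G_0$ and $G_1$ supported on the pairs $(X_i,Y_i)$ of the untreated and the treated units, respectively. Let $(\hat G_0,\hat G_1)$ solve

$$\text{maximize }\ \prod_{i=1}^n G_{T_i}(\{X_i,Y_i\})\quad\text{subject to}\quad \int\hat h\,dG_0=\int\hat h\,dG_1. \tag{1}$$

The likelihood estimator is $\hat\mu_t=\int y\,d\hat G_t$.

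*Regression Estimator.* With $\tilde B=\tilde E(\hat\xi\hat\zeta^\top)$ and $\tilde C=\tilde E(\hat\xi\hat\eta)$, the regression estimator is

$$\tilde\mu_t=\tilde E(\hat\eta)-\tilde\beta^\top\tilde E(\hat\xi),\qquad \tilde\beta=\tilde B^{-1}\tilde C.$$

We also use the least squares regression of $\hat\eta$ on $\hat\xi$ without an intercept. With $\hat B=\tilde E(\hat\xi\hat\xi^\top)$, its coefficient, residuals, and hat matrix are

$$\hat\beta=\hat B^{-1}\tilde C,\qquad e_i=\hat\eta_i-\hat\beta^\top\hat\xi_i,\qquad H_{ij}=n^{-1}\hat\xi_i^\top\hat B^{-1}\hat\xi_j .$$

## 3. EQUIVALENCE OF THE ESTIMATORS

### 3.1 Fixed Sample

Consider a sample for which $0<\hat\pi(X_i)<1$ for all $i$ and $\hat B$ is nonsingular. Write the mass that $G_{T_i}$ gives to unit $i$ as $u_i/(n\hat p_i)$. Then

$$\int\hat h\,dG_t-\int\hat h\,dG_{1-t}=\tilde E(u\hat\xi),\qquad \int\hat\pi\,dG_1+\int(1-\hat\pi)\,dG_0=\tilde E(u).$$

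The first quantity vanishes exactly when $Hu=0$. In that case the second is the total mass of each of $G_0$ and $G_1$, because $\hat h$ contains $\hat\pi$ and $1-\hat\pi$. Thus (1) becomes

$$\text{maximize }\ \prod_{i=1}^n u_i\quad\text{subject to}\quad u_i\ge0,\quad Hu=0,\quad \sum_{i=1}^n u_i=n, \tag{2}$$

and $\hat\mu_t=\tilde E(u\hat\eta)$ at the solution. Ties cause no difficulty. The product in (2) is largest when tied units share their atom equally, and it is then a constant multiple of the product in (1).

Theorem 1 describes the solution of (2) for an arbitrary projection. Let $\mathbf 1$ be the vector of $n$ ones.

**Theorem 1.** Let $H$ be an $n\times n$ orthogonal projection matrix, and put

$$v=(I-H)\mathbf 1,\qquad q=\mathbf 1^\top H\mathbf 1,\qquad \rho=\bigl(q\max_iH_{ii}\bigr)^{1/2}.$$

(a) If every $v_i>0$, then (2) has a unique solution $u$, and every $u_i>0$. The numbers $r_i=u_i+u_i^{-1}-2\ge0$ satisfy

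$$u=(I-H)(\mathbf 1+r)\qquad\text{and}\qquad v^\top r=q. \tag{3}$$

(b) If $\rho\le1/3$, then $v_i\ge2/3$ and $r_i\le5\rho^2$ for every $i$.

The matrix $I-H$ is symmetric and maps $(\hat\eta_i)$ to $(e_i)$. The first identity in (3) therefore gives

$$\hat\mu_t=\tilde E(e)+\tilde E(re). \tag{4}$$

The first term, $\tilde E(\hat\eta)-\hat\beta^\top\tilde E(\hat\xi)$, is already a regression estimator. The second term is the exact error, and the second identity in (3) bounds it:

$$|\hat\mu_t-\tilde E(e)|\le\frac qn\,\max_i\frac{|e_i|}{v_i}. \tag{5}$$

Here $q=n\tilde E(\hat\xi)^\top\hat B^{-1}\tilde E(\hat\xi)$ measures the covariate imbalance left after inverse probability weighting.

### 3.2 Large Samples

We use the following conditions.

(C1) $P(T=1\mid X)=\pi^*\in[\delta,1-\delta]$ for some $\delta>0$, and $\hat\gamma-\gamma^*=O_p(n^{-1/2})$.

(C2) The function $h^*$ is bounded. In a neighborhood of $\gamma^*$, $h(x;\gamma)$ is differentiable in $\gamma$, with derivative bounded uniformly in $(x,\gamma)$.

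(C3) No nontrivial linear combination of the components of $h^*(X)$ is 0 almost surely, and $E|Y|<\infty$.

The hypotheses of Tan's theorem 4 imply (C1) and (C2), the rate for $\hat\gamma$ coming from the maximum likelihood expansion assumed there. Condition (C3) says only that the coefficient $\beta$ in the conclusion is defined for both treatments. Theorem 2 is therefore Tan's theorem in full, with existence and a rate added.

**Theorem 2.** Assume (C1)–(C3). Let $\beta=B^{-1}C$, where $B=E(\xi^*\zeta^{*\top})$ and $C=E(\xi^*\eta^*)$. With probability tending to 1, problem (1) has a unique solution and $\tilde B$ is nonsingular. Moreover,

$$\hat\mu_t\ \simeq\ \tilde\mu_t\ \simeq\ \tilde E(\hat\eta)-\beta^\top\tilde E(\hat\xi)\ \simeq\ \tilde E(\eta^*)-\beta^\top\tilde E(\xi^*), \tag{6}$$

and $\hat\mu_t-\tilde\mu_t=O_p(n^{-1})$.

(We read the opening "$\hat\mu_t-\tilde\mu_t$" in the display of Tan's theorem 4 as "$\hat\mu_t\simeq\tilde\mu_t$," in agreement with its proof and with his theorems 2 and 6.)

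The same proof covers the variants in that article. It never uses the absence of confounding, and it uses the presence of $\partial\pi/\partial\gamma$ in $h$ only in its last paragraph. Without that block, the first two equivalences in (6) still hold. In addition, for any fixed $b$ and $\epsilon=\eta-b^\top\xi$,

$$\tilde E(\hat\epsilon)\simeq\tilde E(\epsilon^*)-E(\epsilon^*s^{*\top})(\hat\gamma-\gamma^*). \tag{7}$$

If nothing depends on $\gamma$, we obtain Tan's theorem 2 for a known propensity score. Inserting the maximum likelihood expansion $\hat\gamma-\gamma^*\simeq\{E(s^*s^{*\top})\}^{-1}\tilde E(s^*)$ in (7) gives his theorem 6(a). Because $E(\eta^*)=E[E(Y\mid T=t,X)]$ and $E(\xi^*)=0$, his theorem 7(a) follows as well.

The efficiency statements follow as in the original article when $E(Y^2)<\infty$ and $\hat\gamma$ has this expansion. By (7), every estimator $\tilde E(\hat\eta)-b^\top\tilde E(\hat\xi)$ is equivalent to the average of $\eta^*-c^\top\xi^*$ for some $c$, since $\pm s^*$ is a block of $\xi^*$. The choice $c=\beta$ minimizes the variance of this average.

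### 3.3 Comparison With Earlier Proofs

All of the proofs start from the first-order condition for the likelihood, which can be written as $u_i^{-1}=1+\lambda^\top\hat\xi_i$. The standard empirical likelihood argument then has four parts:

1. It establishes existence by showing that 0 is interior to the convex hull of the $\hat\xi_i$.
2. It proves that $\lambda=O_p(n^{-1/2})$.
3. It linearizes the equation for $\lambda$ and bounds the remainder.
4. It linearizes the estimator in $\lambda$, bounds a second remainder, and substitutes the first expansion.

In our proof, existence is immediate because a multiple of $v$ is feasible. Parts 3 and 4 are replaced by the identity (4), and $\lambda$ is never solved for.

Theorem 1(b) is the counterpart of part 2, and even this is unnecessary when the outcome has finite variance. In that case $\max_i|e_i|=o_p(n^{1/2})$, while $q=O_p(1)$ and $\max_i|v_i-1|=o_p(1)$. Hence (5) alone gives $\hat\mu_t\simeq\tilde E(e)$. We include part (b) to cover outcomes that are merely integrable and to obtain the rate $n^{-1}$.

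There is a smaller saving in the last equivalence of (6). Tan expands $\tilde E(\hat\eta)$ and $\tilde E(\hat\xi)$ separately and recombines them by partitioned regression. We differentiate only the residual $\eta-\beta^\top\xi$, whose derivative has mean 0.

## 4. SUMMARY

We have proved the equivalence of Tan's likelihood and regression estimators, and their common expansion, from an orthogonal decomposition in $\mathbb R^n$. The probability theory required is the law of large numbers, the Markov and Chebyshev inequalities, and dominated convergence. Tan's expansions of the regression estimator under a misspecified propensity score model are separate results. They do not involve the likelihood estimator, and we have not revisited them.

## APPENDIX: PROOFS

### Proof of Theorem 1

(a) The feasible set of (2) is compact and convex. It contains a positive multiple of $v$, because $Hv=0$. A maximizer $u$ therefore exists and has positive entries, and it is unique by strict concavity of $\sum_i\log u_i$.

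The function $\sum_i\log w_i-n\log\sum_iw_i$ is unchanged by rescaling $w$, so $u$ maximizes it over all positive $w$ in the null space of $H$. Its gradient $g$ at $u$, with entries $g_i=u_i^{-1}-1$, is thus orthogonal to that null space. We now have

$$Hu=0,\qquad Hg=g,\qquad u+g=\mathbf 1+r.$$

Consequently,

$$u=(I-H)(\mathbf 1+r)\qquad\text{and}\qquad g=H(\mathbf 1+r). \tag{A.1}$$

Summing the entries of the first equation gives $n=v^\top(\mathbf 1+r)=n-q+v^\top r$. This proves (3).

(b) Let $\ell=\max_iH_{ii}$. Row $i$ of $H$ has squared length $H_{ii}\le\ell$, and $H\mathbf 1$ has squared length $q$. The Cauchy–Schwarz inequality, applied to $H=HH^\top$ and $H\mathbf 1=H(H\mathbf 1)$, gives $|H_{ij}|\le\ell$ and $|(H\mathbf 1)_i|\le\rho$. Hence $v_i\ge2/3$, and $\sum_jr_j\le3q/2$ by (3). The second equation in (A.1) now gives

$$|g_i|\le\rho+\ell\sum_jr_j\le\rho+\tfrac32\rho^2\le\tfrac32\rho\le\tfrac12 .$$

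Therefore $r_i=g_i^2/(1+g_i)\le2g_i^2\le5\rho^2$. ∎

### Proof of Theorem 2

*The Regression Estimator.* Averaging over the two values of $T$ gives $E\{(2D-1)/p^*\mid X\}=0$, so that $E(\xi^*)=0$. It also gives

$$E(\xi^*\xi^{*\top})=E\left[\frac{h^*h^{*\top}}{\pi^*(1-\pi^*)}\right]=E(\xi^*\zeta^{*\top})=B,$$

and this matrix is positive definite by (C3).

By (C1) and (C2), there is a ball about $\gamma^*$ on which $\pi\in[\delta/2,1-\delta/2]$ and both $h$ and its derivative are bounded. This ball contains $\hat\gamma$ with probability tending to 1. On it, each of $\eta$, $\xi$, $\xi\eta$, $\xi\xi^\top$, and $\xi\zeta^\top$ has derivative bounded by a constant times $1+|Y|$. Replacing $\gamma^*$ by $\hat\gamma$ therefore changes their sample averages by $O_p(n^{-1/2})$. Chebyshev's inequality for the bounded variables, and the law of large numbers for $\xi^*\eta^*$, yield

$$\tilde E(\hat\xi)=O_p(n^{-1/2}),\qquad \hat B,\ \tilde B=B+O_p(n^{-1/2}),\qquad \tilde C=C+o_p(1). \tag{A.2}$$

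Thus $\hat B$ and $\tilde B$ are nonsingular with probability tending to 1, $\tilde\beta-\beta=o_p(1)$, and $\hat\beta-\tilde\beta=(\hat B^{-1}-\tilde B^{-1})\tilde C=O_p(n^{-1/2})$. Multiplying these two differences by $\tilde E(\hat\xi)$ proves the second equivalence in (6) and shows that $\tilde E(e)-\tilde\mu_t=O_p(n^{-1})$.

*The Likelihood Estimator.* By (A.2) and the boundedness of $\hat\xi$, we have $q=O_p(1)$ and $\max_iH_{ii}=O_p(n^{-1})$. Hence $\rho^2=O_p(n^{-1})$, and Theorem 1 applies with probability tending to 1. On that event (1) has a unique solution, and (4) gives

$$|\hat\mu_t-\tilde E(e)|\le5\rho^2\,\tilde E|e|.$$

Here $\tilde E|e|\le(2/\delta)\tilde E|Y|+\|\hat\beta\|\max_i\|\hat\xi_i\|=O_p(1)$. It follows that $\hat\mu_t-\tilde\mu_t=O_p(n^{-1})$, which includes the first equivalence in (6).

*The Fitted Propensity Score.* Fix $b$, and let

$$\epsilon=\eta-b^\top\xi=\frac{DY-(2D-1)\,b^\top h}{p}.$$

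By the quotient rule, its gradient at $\gamma^*$ is

$$\dot\epsilon=-\epsilon^*s^*-\frac{2D-1}{p^*}\,\frac{\partial(b^\top h)}{\partial\gamma}\bigg|_{\gamma^*}.$$

The second term has mean 0 given $X$, so $\tilde E(\dot\epsilon)=-E(\epsilon^*s^*)+o_p(1)$. To bound the linearization error, put

$$M_n=\sup_{0<\|\gamma-\gamma^*\|\le n^{-1/4}}\frac{|\epsilon(\gamma)-\epsilon^*-\dot\epsilon^\top(\gamma-\gamma^*)|}{\|\gamma-\gamma^*\|}.$$

Then $M_n\to0$ pointwise by differentiability, and for large $n$ it is at most a constant times $1+|Y|$. Dominated convergence gives $E(M_n)\to0$, and hence $\tilde E(M_n)=o_p(1)$ by Markov's inequality. With probability tending to 1,

$$\bigl|\tilde E(\hat\epsilon)-\tilde E(\epsilon^*)-\tilde E(\dot\epsilon)^\top(\hat\gamma-\gamma^*)\bigr|\le\tilde E(M_n)\,\|\hat\gamma-\gamma^*\|=o_p(n^{-1/2}).$$

This proves (7).

Finally, take $b=\beta$, so that $E(\xi^*\epsilon^*)=C-B\beta=0$. Because $\pm s^*$ is a block of $\xi^*$, the last term in (7) vanishes. This is the third equivalence in (6). ∎
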